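# Asynchronous Push-Sum on Undirected Networks without Message Delays: The Logarithmic Price of Fast Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Push-Sum lets agents average their values without waiting for one another, yet its known worst-case guarantees deteriorate when some agents become faster. We ask how much harm fast agents can really do. Time is measured in rounds, in each of which every agent gossips at least once and at most $b$ times. We assume that the network is connected and undirected, that messages arrive instantly, and that agents read their messages before sending. On every large bounded-degree expander with $n$ agents, the worst-case number of rounds needed to make all estimates $\varepsilon$-accurate is

$$\Theta\big(\log n\cdot\log\min\{2b,n\}+\log(1/\varepsilon)\big).$$

The cost of unequal speeds is thus logarithmic in $b$, and it saturates at $\log^2 n$ rounds. On a general network with spectral gap $\gamma$ and diameter $D$, $O(\gamma^{-1}\log(n/\varepsilon)+D\log n)$ rounds suffice for every $b$, provided that neighbours never gossip simultaneously. If they do, the first term grows by at most a factor of the maximum degree. The main tool is a quadratic Harnack inequality that holds for every schedule and needs no lower bound on the push-sum weights.

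# 1 Introduction

## 1.1 Motivation

The case for asynchronous multi-agent methods is that a fast agent should not idle while a slow one finishes its work. Assran [2] makes this case experimentally for Subgradient-Push, and bases the accompanying theory on an asynchronous version of Push-Sum averaging. That theory is stated in terms of $\overline{\tau}^{\text{proc}}$, a bound on the number of network events between two updates of the same agent. If the slowest agent keeps its pace while the others speed up, then $\overline{\tau}^{\text{proc}}$ increases, and the constant in the consensus bound grows exponentially.

There is a real mechanism behind this. An agent that gossips $b$ times in a row keeps at most a fraction $2^{-b}$ of its push-sum weight. Its estimate is a ratio with that weight in the denominator, so it can be badly wrong even when almost all the mass in the network is well mixed. This raises the question that we study. *Can speeding up some agents delay consensus, measured on the clock of the slowest agent, and if so, by how much?*

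## 1.2 Problem Formulation

Each of $n$ agents holds a value in $[0,1]$ and maintains an estimate $z_i$ of the average $\bar z$. A *round* is an interval of time in which every agent is activated. A schedule has *speed ratio at most* $b\in\{1,2,\dots,\infty\}$ if it is divided into finite rounds in which no agent is activated more than $b$ times. If every agent completes an update at least once per second, then each second is a round.

Let $T_b(\varepsilon)$ be the least number of rounds after which $\max_i|z_i-\bar z|\le\varepsilon$, for all initial values and all schedules of speed ratio at most $b$. We want to know how $T_b(\varepsilon)$ depends on $b$.

## 1.3 Related Work

**Push-Sum under deterministic schedules.** Push-Sum is due to Kempe, Dobra and Gehrke [10], and was extended to general graphs in [4]. For graphs that are connected over windows of $\tau$ steps, the analysis of Nedić and Olshevsky [14] gives contraction factors of the form $1-n^{-\Theta(n\tau)}$. The asynchronous bounds in [2, 3, 17] also contain constants that are exponential in the delay, and [15] lets the delay grow logarithmically with time. These results cover directed graphs, and so apply more widely than ours. To our knowledge, no round bound that is independent of the speeds has been published, even for undirected graphs.

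**Push-Sum under random schedules.** Rates for independent and Markovian activations are obtained in [9, 8]. They do not cover adversarial schedules.

**Other asynchronous dynamics.** Elboim, Peres and Peretz [7] prove spectral bounds for DeGroot averaging with Poisson clocks. Amir, Nazarov and Peres [1] bound the number of rounds of Lipschitz learning under arbitrary schedules. Coppersmith, Tetali and Winkler [6] bound the meeting time of random walks scheduled by an adversary. Peres and Winkler [16] ask whether extra updates can delay the mixing of Glauber dynamics. Estimates of this kind control *additive* errors. In Push-Sum an additive error must be divided by a weight, and doing so directly gives a round bound that is at best linear in $b$.

## 1.4 Contributions

We work on undirected networks without message delays. Theorem 1 bounds the convergence time of Asynchronous Push-Sum by a spectral term plus a term that is logarithmic in $b$ and stays bounded as $b\to\infty$. It rests on Theorem 2, a Harnack inequality for products of the asynchronous consensus matrices. Theorem 3 shows that the bound is sharp on every large bounded-degree expander, for all $b$ and all $\varepsilon\le1/4$. Proposition 4 shows that the logarithmic law fails on directed graphs, and also when agents send before they read.

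## 1.5 Overview

Section 2 collects background and Section 3 describes the model. Section 4 proves the upper bound, Section 5 proves the lower bounds, and Section 6 concludes.

# 2 Background

**Notation.** Logarithms are in base 2 unless indicated, and $\operatorname{osc}u=\max u-\min u$. The graph $\mathcal G(\mathcal V,\mathcal E)$ is simple, connected and undirected, with $n\ge2$ vertices and diameter $D$. Put $N_i=\deg(i)+1$ and $N=\max_iN_i$. The $r$-neighbourhood of a set consists of the vertices within distance $r$ of it. A ball of radius $r$ has at most $N^r$ vertices, so $n\le N^D$.

**The Reference Walk.** Let $P(i,j)=1/N_i$ if $j=i$ or $j$ is adjacent to $i$, and $P(i,j)=0$ otherwise. This chain is reversible with respect to $\pi_i=N_i/\sum_jN_j\ge2/n^2$. Means, variances, inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ of functions on $\mathcal V$ are taken with respect to $\pi$.

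**Spectral Gap.** Let $L=I-P$, let $\lambda_2$ be the second largest eigenvalue of $P$, and let $\gamma=1-\lambda_2$. Then

$$\gamma\operatorname{Var}f\le\langle f,Lf\rangle=\tfrac12\sum_{i,j}\pi_iP(i,j)(f_i-f_j)^2 .$$

We have $\gamma\le1$ because $\operatorname{tr}P\ge1$, and $\gamma\ge n^{-3}$ by Cauchy–Schwarz along a path. The self-loops give

$$\langle f,(I+P)f\rangle=\tfrac12\sum_{i,j}\pi_iP(i,j)(f_i+f_j)^2\ge\tfrac2N\|f\|_2^2. \tag{2.1}$$

If the support of $f$ contains no edge, then $\langle f,Pf\rangle\ge0$, and $2/N$ can be replaced by $1$.

**Hitting and Mixing.** We use two standard facts [11, Chapters 10 and 12]. By the commute time identity, every expected hitting time of the reference walk is at most $n^2(n-1)$. Also, $|P^t(i,j)/\pi_j-1|\le n^2\lambda_*^t$, where $\lambda_*$ is the largest modulus of an eigenvalue other than $1$. By (2.1), $\lambda_*\le1-\min\{\gamma,2/N\}$.

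# 3 System Model

## 3.1 Communication

Agent $i$ holds a numerator $w_i$ and a weight $y_i$, with $w_i[0]\in[0,1]$ and $y_i[0]=1$. Vector values can be treated one coordinate at a time. At time-index $k$, the agents in a set $\mathcal C[k]$ are activated. Each of them sends a fraction $1/N_i$ of its pair to every neighbour and keeps the same fraction.

Let $P_k$ be the stochastic matrix whose $i$th row is that of $P$ if $i\in\mathcal C[k]$, and that of $I$ otherwise. Then

$$w[k+1]=P_k^\top w[k],\qquad y[k+1]=P_k^\top y[k],\qquad z_i[k]=w_i[k]/y_i[k]. \tag{3.1}$$

These are the consensus matrices of [2, (4.1)–(4.2)] with $\overline{\tau}^{\text{msg}}=0$. They describe an implementation in which transmission is instantaneous and each agent empties its receive-buffer just before it sends. The buffer's contents are counted in $(w_i,y_i)$. The pseudocode in [2] sends first and reads afterwards, and Proposition 4 shows that this order matters.

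Each $z_i[k+1]$ is a convex combination of the $z_j[k]$, so $\max_i|z_i[k]-\bar z|$ never increases.

## 3.2 Tokens

Fix a schedule and write $M_{s,t}=P_s\cdots P_{t-1}$. A *token* is a Markov chain with transition matrices $P_k$. It takes one *step* of the reference walk, possibly along a self-loop, whenever its current vertex is activated. In particular, it takes at least one step in every round. Both $w$ and $y$ are transported along token trajectories.

By reversibility, a signed measure with density $\rho_k$ with respect to $\pi$ evolves according to

$$\rho_{k+1}=\rho_k-L(\mathbf 1_{\mathcal C[k]}\rho_k). \tag{3.2}$$

In the other direction, given a function $u_t$, we write $u_k=M_{k,t}u_t$ for $k\le t$. Then $u_k(X_k)$ is a martingale for every token $X$. As $k$ decreases, $\max u_k$ does not increase and $\min u_k$ does not decrease.

# 4 Asynchronous Consensus at Arbitrary Speeds

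## 4.1 Main Results

**Assumption 1** (Symmetric, Delay-Free Communication)**.** *The graph is connected and undirected, and the iterates follow (3.1).*

Set $\theta=1$ if no two neighbours are ever activated at the same time-index, and $\theta=2/N$ otherwise.

**Theorem 1** (Convergence Time of Asynchronous Push-Sum)**.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, that $0<\varepsilon<1$, and that $[0,K)$ consists of at least*

$$C\Big(\frac1{\theta\gamma}\log\frac n\varepsilon+D\log\min\{bN,n\}\Big)$$

*rounds of a schedule with speed ratio at most $b\le\infty$. Then, for all $i,i',j$,*

$$M_{0,K}(i,j)\le(1+\varepsilon)M_{0,K}(i',j)\qquad\text{and}\qquad|z_j[K]-\bar z|\le\varepsilon .$$

**Remark.** Under the delay assumption of [2], any $\overline{\tau}^{\text{proc}}$ consecutive time-indices form a round. So, under Assumption 1, the number of time-indices needed is at most linear in $\overline{\tau}^{\text{proc}}$ and polynomial in $n$.

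**Theorem 2** (Quadratic Harnack Inequality)**.** *Suppose that Assumption 1 holds. Suppose also that, for all $i,j$, the reference walk from $i$ visits $j$ within $J$ steps with probability at least $p>0$. If $[s,t)$ contains $J+1$ disjoint rounds, then every $u_t\ge0$ satisfies*

$$(\max u_s)^2\le\frac{4(J+1)n^6}{p}\,\max u_t\,\min u_s .$$

**Remark.** Harnack inequalities with a power are familiar for diffusion semigroups from the work of Wang [18]. Here the inequality is uniform over all schedules. It says that each block of $J+1$ rounds halves $\log(\max u/\min u)$, up to an additive term. This is the source of the logarithm of $b$ in Theorem 1.

## 4.2 Analysis

We follow one column of $M_{k,K}$ as $k$ decreases. Lemma 1.1 gives an exponentially large bound on the ratio between its entries. Theorem 2, with the hitting estimates of Lemma 1.2, reduces this ratio to a polynomial in $n$. From there, the additive estimate of Lemma 1.3 finishes the proof.

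**Lemma 1.1** (Initial Ratio)**.** *If $[s,t)$ consists of $D$ rounds of speed ratio at most $b$, and $u_t\ge0$, then*

$$\max u_s\le N^{2\min\{bD,n\}}\min u_s .$$

*Proof.* Fix a starting vertex $i$. A token can follow a shortest path to a maximizer of $u_t$ and then stay there. This takes at most $D+bD$ steps, each of probability at least $1/N$. Hence $u_s(i)\ge N^{-2bD}\max u_t\ge N^{-2bD}\max u_s$.

For the other bound, choose a possible token trajectory $\xi_s,\dots,\xi_t$ with $u_k(\xi_k)\ge\max u_s$ for all $k$. One exists because $u_k=P_ku_{k+1}$. It suffices to find a possible trajectory $\zeta$ from $i$ that meets $\xi$ after at most $2n$ steps.

First let $\zeta$ follow a shortest path to the vertex $\xi_t$, which it reaches by index $t$. From then on, put $r_k=\min\{r\ge k:\xi_r=\zeta_k\}$ and proceed as follows.

- If $r_k=k$, the trajectories have met.
- Otherwise, if $\zeta_k\notin\mathcal C[k]$ or $r_k=k+1$, let $\zeta$ stay where it is. Then $r_{k+1}=r_k$.
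- In the remaining case, move to $\xi_{r_k-1}$. This vertex is a neighbour of $\zeta_k$, because the graph is undirected. Then $r_{k+1}<r_k$.

Since $r_k\ge k$ and $r_k$ never increases, the trajectories meet. A vertex that $\zeta$ leaves at index $k$ is not visited by $\xi$ during $[k,r_k)$, whereas every later position of $\zeta$ is. So $\zeta$ never returns to it. The pursuit therefore uses at most $n-1$ moves and one self-loop, and the total number of steps is at most $D+n\le2n$. ∎

*Proof of Theorem 2.* Call a round *tight* if it stops being a round when its first index is deleted. Cutting greedily from $t$ backwards produces $J+1$ consecutive tight rounds inside $[s,t)$. By the monotonicity of $\max u_k$ and $\min u_k$, we may assume that they fill $[s,t)$.

In a tight round, some agent is activated only at the first index. After that index, a token that reaches this agent takes no further step in the round. The expected number of steps in a tight round is therefore at most $1+n^2(n-1)\le n^3$.

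Normalize so that $\max u_t=1$, and put $a=\max u_s\in(0,1]$ and $H_k=\{v:u_k(v)>a/2\}$.

*A token that stays in the sets $H_k$.* Start a token $X$ at a maximizer of $u_s$, and kill it at the first $k$ with $X_k\notin H_k$. Let

$$\nu_k(v)=\Pr(X_k=v,\ X\text{ is alive at }k)/\pi_v ,$$

which vanishes outside $H_k$. Optional stopping gives $a\le a/2+\|\nu_t\|_1$. Hence some vertex $j$ has $\nu_t(j)\ge a/2$.

Define

$$\omega_k=\sum_{l=k}^{t-1}\mathbf 1_{\mathcal C[l]}\nu_l .$$

This records the mass that each vertex has yet to send, in the manner of the odometer of a divisible sandpile [12]. We have $\omega_t=0$. Since $\pi_v\omega_k(v)$ is at most the expected number of steps of $X$, we also have $0\le\omega_k\le\bar\omega:=(J+1)n^5/2$.

Killing only removes mass, so (3.2) gives $\nu_{l+1}\le\nu_l-L(\mathbf 1_{\mathcal C[l]}\nu_l)$. Summing over $l$,

$$P\omega_k\ge\omega_k+\nu_t-\nu_k\qquad(s\le k\le t). \tag{4.1}$$

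*Every token may reach the sets $H_k$.* Start a token $Y$ at an arbitrary vertex $i$ at index $s$. Let $\sigma$ be the first $k\in[s,t)$ with $Y_k\in H_k\cup H_{k+1}$, and let $\sigma=t$ if there is none. Put $\alpha=\Pr(\sigma<t)$.

Suppose that $k<\sigma$ and $Y_k=v$. Then $\nu_k(v)=\nu_{k+1}(v)=0$, and in particular $\omega_{k+1}(v)=\omega_k(v)$. By (4.1) at index $k+1$,

$$\mathbb E[\omega_{k+1}(Y_{k+1})\mid Y_k=v]\ge\omega_k(v)+\nu_t(v)\mathbf 1_{\mathcal C[k]}(v).$$

Summing up to $\sigma$ yields

$$\alpha\bar\omega\ge\mathbb E\,\omega_\sigma(Y_\sigma)\ge\mathbb E\sum_{k=s}^{\sigma-1}\nu_t(Y_k)\mathbf 1_{\mathcal C[k]}(Y_k).$$

The token $Y$ takes at least $J+1$ steps. With probability at least $p$, one of them is taken from $j$. The right side is therefore at least $(p-\alpha)a/2$, and so

$$\alpha\ge\frac{ap}{2\bar\omega+1}\ge\frac{ap}{2(J+1)n^5}.$$

Finally, $P_k(v,v)\ge1/n$ implies that $u_k\ge a/(2n)$ on $H_k\cup H_{k+1}$. Optional stopping gives

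$$u_s(i)\ge\frac{\alpha a}{2n}\ge\frac{a^2p}{4(J+1)n^6}. \qquad∎$$

The next lemma trades hitting time against hitting probability. Its proof uses Moser's device [13] of comparing small positive and negative powers of a supersolution.

**Lemma 1.2** (Early Hitting)**.** *For $1\le\kappa\le\gamma^{-1/2}$, the hitting hypothesis of Theorem 2 holds with $J=\lceil33\log n/(\gamma\kappa)\rceil$ and $p=n^{-33\kappa}$.*

*Proof.* Put $\mu=\gamma\kappa^2\le1$. Let $\tau_j$ be the hitting time of $j$, and let $h_v=\mathbb E_v(1+\mu)^{-\tau_j}$. Then $h>0$, $h_j=1$ and $(P-I)h\le\mu h$.

Let $\beta=\pm1/(8\kappa)$ and $\phi=h^\beta$. Taking the inner product of the last inequality with $h^{2\beta-1}$ gives

$$\tfrac12\sum_{v,v'}\pi_vP(v,v')(h_v-h_{v'})\big(h_{v'}^{2\beta-1}-h_v^{2\beta-1}\big)\le\mu\|\phi\|_2^2 .$$

Write $h_v=ge^x$ and $h_{v'}=ge^{-x}$. The product of the two differences is $4g^{2\beta}\sinh x\,\sinh((1-2\beta)x)$, while $(\phi_v-\phi_{v'})^2=4g^{2\beta}\sinh^2(\beta x)$. By convexity and monotonicity of $\sinh$ on $[0,\infty)$,

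$$\sinh^2(\beta x)\le4\beta^2\sinh^2(x/2)\le4\beta^2\sinh x\,\sinh((1-2\beta)x).$$

Hence $\gamma\operatorname{Var}\phi\le4\beta^2\mu\|\phi\|_2^2=\gamma\|\phi\|_2^2/16$, that is, $\operatorname{Var}\phi\le\|\phi\|_1^2/15$. By Chebyshev's inequality, $\phi\ge\|\phi\|_1/2$ outside a set of measure at most $4/15$.

Some vertex satisfies this bound for both signs of $\beta$. Multiplying the two bounds gives $\|h^{|\beta|}\|_1\|h^{-|\beta|}\|_1\le4$. Therefore $\pi_j\pi_ih_i^{-|\beta|}\le4$, and so $h_i\ge n^{-32\kappa}$. Since $1+\mu\ge2^\mu$,

$$\Pr\nolimits_i(\tau_j\le J)\ge h_i-(1+\mu)^{-J}\ge n^{-32\kappa}-n^{-33\kappa}\ge n^{-33\kappa}. \qquad∎$$

The energy identity in the next proof is the classical one for Gauss–Seidel relaxation, and is also used in [7]. The splitting between two norms is borrowed from real interpolation [5].

**Lemma 1.3** (Additive Contraction)**.** *Let $B=\lceil200/(\theta\gamma)\rceil$. If $[s,t)$ contains $mB$ disjoint rounds, then $\operatorname{osc}u_s\le n^22^{-m}\operatorname{osc}u_t$.*

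*Proof.* For $\rho$ of mean zero, define $\|\rho\|_-^2=\langle\rho,L^{-1}\rho\rangle$. Let $\rho_k$ have mean zero and follow (3.2), and put $f_k=\mathbf 1_{\mathcal C[k]}\rho_k$. Since $\langle\rho_k,f_k\rangle=\|f_k\|_2^2$, inequality (2.1) and the sentence after it give

$$\|\rho_k\|_-^2-\|\rho_{k+1}\|_-^2=\langle f_k,(I+P)f_k\rangle\ge\theta\|f_k\|_2^2 . \tag{4.2}$$

The function $\delta_k=|\rho_k-f_k|+P|f_k|-|\rho_{k+1}|$ is nonnegative, and $\|\delta_k\|_1=\|\rho_k\|_1-\|\rho_{k+1}\|_1$. Thus both norms are non-increasing, and so is $\Psi(\rho)=(\|\rho\|_1\|\rho\|_-)^{1/2}$.

Consider $B$ rounds, and let $x_1$ and $x_-$ be the two norms at their start. In one of these rounds, $\|\rho\|_1$ drops by at most $2x_1/B$ and $\|\rho\|_-^2$ drops by at most $2x_-^2/B$. Let $r$ be the first index of that round, and let $k_v$ be the first activation of $v$ in it. For $r\le k<k_v$ we have $|\rho_k(v)|\le|\rho_{k+1}(v)|+\delta_k(v)$. Therefore

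$$|\rho_r(v)|\le|f_{k_v}(v)|+\sum_k\delta_k(v),$$

where the sum runs over the round. With (4.2), this gives a splitting $\rho_r=g+h$ such that

$$\|g\|_2^2\le\frac{2x_-^2}{\theta B}\le\frac{\gamma x_-^2}{100},\qquad\|h\|_1\le\frac{2x_1}{B}\le\frac{x_1}{100}.$$

Subtract from $g$ and $h$ their means, which sum to zero. Then $\|g\|_-\le0.1x_-$ and $\|h\|_1\le0.02x_1$. The triangle inequality gives $\|g\|_1\le1.02x_1$ and $\|h\|_-\le1.1x_-$. Hence

$$\Psi(g)+\Psi(h)\le(\sqrt{0.102}+\sqrt{0.022})\sqrt{x_1x_-}\le\tfrac12\sqrt{x_1x_-}.$$

Evolve $g$ and $h$ separately, split each of them again in the next $B$ rounds, and continue. By linearity, $\rho_t$ is a sum of mean-zero pieces whose values of $\Psi$ add up to at most $2^{-m}\Psi(\rho_s)$. Since $\|\cdot\|_1\le\|\cdot\|_2\le\sqrt2\|\cdot\|_-$, we obtain $\|\rho_t\|_1\le2^{1/4}2^{-m}\Psi(\rho_s)$.

Now take $\rho_s=\mathbf 1_{\{i\}}/\pi_i-\mathbf 1_{\{i'\}}/\pi_{i'}$ with $i\ne i'$. Then $\|\rho_s\|_1=2$ and $\|\rho_s\|_-\le\gamma^{-1/2}\|\rho_s\|_2\le n^{5/2}$, so $\|\rho_t\|_1\le2n^22^{-m}$. The claim follows from

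$$|u_s(i)-u_s(i')|=|\langle\rho_t,u_t\rangle|\le\tfrac12\|\rho_t\|_1\operatorname{osc}u_t. \qquad∎$$

*Proof of Theorem 1.* Fix $j$, and put $u_k=M_{k,K}\mathbf 1_{\{j\}}$ and $\Lambda=\log(\max u_k/\min u_k)$. We use up the rounds from last to first. By Theorem 2, $r$ blocks of $J+1$ rounds replace $\Lambda$ by at most

$$2^{-r}\Lambda+\log\big(4(J+1)n^6/p\big). \tag{4.3}$$

Call a block with the parameters of Lemma 1.2 a *$\kappa$-block*. It has $J+1\le35\log n/(\gamma\kappa)\le n^{10}$ rounds, so the last term of (4.3) is at most $51\kappa\log n$. Let $\kappa_0$ be the largest power of two not exceeding $\gamma^{-1/2}$.

1. After $D$ rounds, Lemma 1.1 gives $\Lambda\le2\min\{b,n\}D\log N$.

2. Use $\lceil\log(2\min\{b,n\})\rceil$ blocks with $J=D$ and $p=N^{-D}$. The last term of (4.3) is at most $9\log n+D\log N\le10D\log N$. Hence $\Lambda\le11D\log N$.

3. Use $r=\lceil D\log N/(\kappa_0\log n)\rceil$ $\kappa_0$-blocks. Since $2^{-r}\le1/r$, this gives $\Lambda\le102\kappa_0\log n$. Each block has at most $140\kappa_0\log n$ rounds, so the cost is $O(D\log N+\gamma^{-1}\log n)$.

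4. For $\kappa=\kappa_0/2,\kappa_0/4,\dots,1$ in turn, use two $\kappa$-blocks. Each pair turns the bound $204\kappa\log n$ into $102\kappa\log n$. The total cost is at most $140\gamma^{-1}\log n$, and we reach an index $s$ with $\max u_s\le n^{102}\min u_s$.

5. Apply Lemma 1.3 on $[0,s)$ with $m=\lceil\log(n^{104}/\varepsilon)\rceil$. It gives $\operatorname{osc}u_0\le\varepsilon\min u_s\le\varepsilon\min u_0$.

For large $C$ there are enough rounds for all five stages. This proves the first claim. The second follows from the identity

$$z_j[K]-\bar z=\frac{\sum_i(w_i[0]-\bar z)(u_0(i)-\min u_0)}{\sum_iu_0(i)}. \qquad∎$$

# 5 Worst-Case Schedules

## 5.1 Main Results

**Theorem 3** (Convergence Time on Expanders)**.** *Fix $N_0$ and $\gamma_0>0$. Suppose that Assumption 1 holds on a graph with $N\le N_0$ and $\gamma\ge\gamma_0$, and that $n$ is sufficiently large. Then, for all $1\le b\le\infty$ and $0<\varepsilon\le1/4$,*

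$$T_b(\varepsilon)=\Theta\big(\log n\cdot\log\min\{2b,n\}+\log(1/\varepsilon)\big).$$

*The constants and the threshold on $n$ depend only on $N_0$ and $\gamma_0$.*

**Remark.** For fixed $\varepsilon$, synchronous Push-Sum needs $\Theta(\log n)$ rounds on these graphs. Letting the fast agents run can therefore be slower than making them wait, by a factor of order $\log n$ and no more.

**Proposition 4** (Role of the Assumptions)**.** *Let $5\le b<\infty$. In each of the following cases, some schedule of speed ratio at most $b$ and some initial values in $[0,1]$ leave an error of at least $1/4$:*

*(a) after $2^{b-5}$ rounds, on the directed 3-cycle without message delays;*

*(b) after $b-4$ rounds, on a single undirected edge with instantaneous transmission, if agents send before reading their receive-buffers.*

## 5.2 Analysis

The schedule for Theorem 3 keeps a wrong estimate alive in a small region. The rest of the network erodes this region by one layer per round, so it lasts about $\log n$ rounds. Meanwhile, fast agents drain almost all the mass from a second region, and the wrong estimate then spreads into it. Each region must be a constant factor longer than the previous one, and must be drained a constant factor more often. This allows about $\log\min\{b,n\}$ moves.

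### 5.2.1 Preliminaries

Throughout, $n$ is large, and constants depend only on $N_0$ and $\gamma_0$. Let $R=\lfloor\frac1{50}\log_Nn\rfloor$ and $\ell=\lfloor n^{1/5}\rfloor$. Note that $\pi_v\le N/(2n)$. By the mixing bound of Section 2, there is a constant integer $c$ such that $\ell_0:=cR\ge\log n$, and such that $P^t(v,v')\le N/n$ whenever $t\ge\ell_0$.

**Lemma 3.1** (A Long Tube)**.** *There is a trajectory $v_0,\dots,v_\ell$ of the reference walk whose $2R$-neighbourhood $U$ satisfies $|U|\le n/4$ and has the following properties.*

*(i) A walk inside $U$ that starts within distance $2R$ of $v_t$ and ends at $v_s$ has at least $|t-s|/c-R$ steps.*

*(ii) From any vertex of $U$, the reference walk stays in $U$ for $k$ steps with probability at most $n(1-\gamma/2)^k$.*

*Proof.* Run the reference walk for $\ell$ steps. The probability that $\operatorname{dist}(v_s,v_t)\le5R$ for some $s,t$ with $|t-s|\ge\ell_0$ is at most $(\ell+1)^2N^{5R}\cdot N/n<1$. Fix a trajectory with no such pair. Since $|U|\le(\ell+1)N^{2R}=o(n)$, we have $|U|\le n/4$ and $\pi(U)\le1/2$.

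For (i), cut a walk of $k$ steps into at most $k/R+1$ pieces of at most $R$ steps each. Label each endpoint of a piece by an index $t'$ such that $v_{t'}$ is within distance $2R$ of it, using $t$ first and $s$ last. Consecutive labels name vertices within distance $5R$ of each other, so they differ by less than $cR$. Hence $|t-s|\le c(k+R)$.

For (ii), a function $f$ supported on $U$ has $\operatorname{Var}f\ge\|f\|_2^2/2$. So the restriction $P_U$ of $P$ to $U$ has largest eigenvalue at most $1-\gamma/2$. By Perron–Frobenius, this eigenvalue is its norm. Thus $P_U^k\mathbf 1(v)\le\pi_v^{-1/2}(1-\gamma/2)^k$. ∎

Choose a constant integer $A\ge4$ with $(1-\gamma_0/2)^{(A-2)/c}\le(2N_0)^{-3}$, and put $\ell_q=A^q\ell_0$. The total mass of $w$ is at most $n$. By (ii), over any time interval, the token trajectories that stay in $U$ and take at least $(A-2)\ell_q/c$ steps carry a total $w$-mass of at most

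$$n^2(2N)^{-3\ell_q}\le N^{-3\ell_q}/n. \tag{5.1}$$

A *pass* through a set activates each of its agents once, one agent per time-index. Write $S^r$ for the $r$-neighbourhood of a set $S$.

**Lemma 3.2** (One Layer per Round)**.** *Consider rounds labelled $r=R,R-1,\dots,1$. Suppose that round $r$ consists of activations inside $S^r$, followed by a pass through $\mathcal V$ in order of increasing distance from $S$. A token that is outside $S^r$ at some moment of round $r$ stays outside $S$ from then until the end of round $1$.*

*Proof.* The token cannot move until the final pass of round $r$ has finished with all of $S^r$. After that it may enter $S^r\setminus S^{r-1}$, but it then stays there for the rest of the round. So it remains outside $S^{r-1}$, and the argument repeats in the next round. ∎

### 5.2.2 Proof of Theorem 3

Lemma 1.2 with $\kappa=1$ shows that $D=O(\log n)$. The upper bound then follows from Theorem 1. For the lower bound we may assume that $b\le n$, since $T_b$ is non-decreasing in $b$.

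Let $Q$ be the largest nonnegative integer with $A^{Q+2}\le\min\{b,n^{1/10}\}$, or $Q=0$ if there is none. Then $\ell_{Q+1}\le\ell$. For $q\le Q$, define

$$a_q=v_{\ell_q},\qquad\Gamma_q=\{v_s:\ell_q\le s\le\ell_{q+1}\},$$

and let $Z_q$ be the $R$-neighbourhood of $\Gamma_q$. Set $w[0]=0$ on $Z_0$ and $w[0]=1$ elsewhere, so that $\bar z\ge3/4$.

The schedule has phases $q=0,\dots,Q-1$, of $R$ rounds each. We show by induction that, after $q$ phases,

$$z\le2q/n\ \text{ on }Z_q,\qquad y_{a_q}\ge N^{-2\ell_q}. \tag{5.2}$$

This is clear for $q=0$.

*The schedule in phase $q$.* The set $S=\Gamma_q\cup Z_{q+1}$ induces a connected subgraph, and $S^R\subseteq U$. Order the agents of $S$ by increasing distance from $a_q$ within this subgraph. Place the other agents after them, by increasing distance from $S$. For $r=R,\dots,1$, round $r$ consists of $b-1$ passes through $S^r\setminus\{a_q\}$ and then one pass through $\mathcal V$, all in this order. Every agent is activated between $1$ and $b$ times per round.

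Expand $w$ and $y$ over token trajectories that start at the beginning of the phase. By Lemma 3.2, a trajectory that is in $S$ at some index has stayed in $S^R$ up to that index.

*The estimate at $a_q$.* This agent is activated only $R\le\ell_q$ times, so $y_{a_q}\ge N^{-3\ell_q}$ throughout the phase. Trajectories that start in $Z_q$ contribute at most $(2q/n)y_{a_q}$ to $w_{a_q}$.

The other contributing trajectories start in $S^R\setminus Z_q$, and hence within distance $2R$ of $\Gamma_{q+1}$. By Lemma 3.1(i), they take at least $(A-1)\ell_q/c-R\ge(A-2)\ell_q/c$ steps to reach $a_q$. By (5.1), they contribute at most $N^{-3\ell_q}/n$. Therefore

$$z_{a_q}\le(2q+1)/n\quad\text{throughout the phase.} \tag{5.3}$$

*The weights in $Z_{q+1}$.* Let $v\in Z_{q+1}$, and let $d$ be its distance from $a_q$ within $S$. The last pass of the phase activates the vertices of a shortest such path in order. So the phase ends with $y_v\ge N^{-3\ell_q-d-1}$.

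Since $d\le\ell_{q+2}-\ell_q+R\le\ell_{q+2}$, we get $y_v\ge N^{-3\ell_{q+2}}$. For $v=a_{q+1}$ we have $d\le\ell_{q+1}-\ell_q$, which gives $y_{a_{q+1}}\ge N^{-2\ell_{q+1}}$.

*The estimates in $Z_{q+1}$.* Consider the trajectories that end the phase at $v\in Z_{q+1}$. Group those that visit $a_q$ by the last index $k$ at which they are there. Their contribution to $(w_v,y_v)$ is a nonnegative combination of the pairs $(w_{a_q}[k],y_{a_q}[k])$. By (5.3), they contribute at most $(2q+1)y_v/n$ to $w_v$.

By Lemma 3.2, the remaining trajectories lie in $S^r\setminus\{a_q\}$ throughout round $r$, for every $r$. They therefore take a step in every pass, which makes at least $bR\ge A^{q+3}R=A\ell_{q+2}/c$ steps. By (5.1), they contribute at most $N^{-3\ell_{q+2}}/n\le y_v/n$. Thus $z_v\le(2q+2)/n$, which proves (5.2) for $q+1$.

*Conclusion.* After the $Q$ phases, make $R$ passes through $\mathcal V$ in order of increasing distance from $a_Q$. By Lemma 3.2 with $S=\{a_Q\}$, only mass from $Z_Q$ reaches $a_Q$. So $z_{a_Q}\le2Q/n\le1/4$, and the error is still at least $1/2$. Hence

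$$T_b(\varepsilon)>(Q+1)R=\Omega(\log n\cdot\log\min\{2b,n\}). \tag{5.4}$$

For the term in $\varepsilon$, use the synchronous schedule. Take $w[0]=\bar z\mathbf 1+\phi\in[0,1]^n$, where $P^\top\phi=\lambda_2\phi$ and $\operatorname{osc}\phi=1$. Then $w[k]-\bar zy[k]=\lambda_2^k\phi$ and $y_i[k]\le n$, so the error is at least $\lambda_2^k/(2n)$. Also, $\lambda_2\ge(\operatorname{tr}P-1)/(n-1)\ge1/(2N)$. Hence

$$T_b(\varepsilon)\log(2N)\ge\log(1/\varepsilon)-\log(2n).$$

Together with (5.4), this proves the lower bound. ∎

### 5.2.3 Proof of Proposition 4

(a) On the cycle $1\to2\to3\to1$, an activated agent keeps half of its pair and forwards the other half. In each round, activate agents $2$, $1$ and $3$ in this order, each $b$ times in a row.

Call a token *regular* if it leaves its vertex during every such burst at that vertex. At the end of any round, a regular token from $1$ is at one vertex, and regular tokens from $2$ and $3$ are at another. Over $2^{b-5}$ rounds, a token fails to be regular with probability at most $2^{b-5}\cdot2\cdot2^{-b}=1/16$. With $w[0]=(1,0,0)$, some agent then has $w\ge15/16$ and $y-w\le1/8$. Its estimate is at least $15/17$, whereas $\bar z=1/3$.

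(b) Here an activated agent sends half of its pair to the other agent's buffer, and then adds its own buffer to the half that it kept. Its estimate is the ratio of its pair. Call the agents the *holder* and the *partner*, with initial values $0$ and $1$. In each round, activate the partner $b-1$ times, the holder once, and the partner once more. Then exchange the two roles.

The total numerator is $1$, so the partner's first $b-1$ activations leave it with a numerator of at most $2^{2-b}$. The holder then sends half of the pair $(w,y)$ with which it began the round. The next holder therefore has numerator at most $w/2+2^{1-b}$ and weight at least $y/2$. After $T$ rounds, the holder has $w\le2^{2-b}$ and $y\ge2^{-T}$. For $T=b-4$ its estimate is at most $1/4$, whereas $\bar z=1/2$. ∎

# 6 Summary and Extensions to Future Work

On undirected networks without message delays, fast agents can make the push-sum weights exponentially small in the speed ratio, but they can delay consensus by only a logarithmic amount. On large bounded-degree expanders we determined this delay up to constants, for every speed ratio. Proposition 4 suggests a simple implementation rule: an agent should read its receive-buffer immediately before it sends.

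Our results concern averaging only. In Asynchronous Subgradient-Push, a gradient step is divided by the weight $y_i$, so an optimization guarantee that is independent of the speeds does not follow from Theorem 1 alone. We also do not know whether the dependence on $\theta$ in Theorem 1 is optimal, or how $T_b$ behaves on particular graphs that are not expanders.
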